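# Optimal work extraction with a few controls: canonical correlations and a logarithmic law for the diffusive Szilárd engine

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observer who knows the microstate of a large equilibrium system, but acts through only a few controls, cannot turn all of this knowledge into work. We determine how much can be gained from one measurement, optimizing over protocols of any speed and duration. We first treat lattice systems with local, uniformly mixing, detailed-balance dynamics, such as the high-temperature Ising model, driven by finitely many bounded fields with nondegenerate susceptibility. In the thermodynamic limit, the maximal average work is $k_BT/2$ times the sum of the canonical correlations between the past and the future of the conjugate forces. The same numbers give the exact optimum for every amount of stored information. We then treat a Szilárd box with $N$ independent Brownian particles, in which $q-1$ frictionless walls are inserted at fixed places a time $\tau$ after a snapshot. For large $N$ and $(\ln N)^{14}/N^2\le\tau\le1/8$, in units of the diffusion time, the maximal average work is $k_BT[(q-1)\ln(1/\tau)/(4\sqrt2\,\pi)+O(1)]$. It can thus grow like $\ln N$, whereas the work from pressure equalization stays bounded.

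## I. Introduction

Maxwell's demon has two unusual abilities: it sees individual molecules, and it handles them. In Szilárd's one-molecule engine [1], a single wall provides all the handling needed to turn one bit into $k_BT\ln2$ of work. In general, information only bounds the work [2]. The standard way to reach the bound is to tailor the Hamiltonian to the measured state [3]. In a large system this takes far more than a few pistons or fields.

Song, Still, Díaz Hernández Rojas, Pérez Castillo and Marsili [4] studied this limitation for $N$ particles in $q$ partitions. Their observer counts particles and lets the pressures equalize quasi-statically. The work saturates as $N\to\infty$: it is $k_BT/2$ for one wall at a fixed place, and 0.8371 bits per wall with optimized placement. They left open what other memories and extraction mechanisms could achieve.

Related work considers prepared nonequilibrium states [5], optimal memories when the relevant variable is given [6], and protocols constrained by symmetry, modularity or coarse-graining [7]. Exact optima are known for harmonic traps and other linear systems [8–10], and Ref. [10] applies Gaussian rate–distortion theory to a moving trap. Work has also been extracted experimentally from hidden degrees of freedom [11]. We know of no formula for the optimum over all memories and protocols in a nonlinear many-body system with a few controls.

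Here we derive such a formula. Section II expresses the optimum for rapidly mixing lattice systems through the equilibrium force autocorrelation. Section III finds the optimum for the box of Ref. [4] with diffusing particles, up to a bounded term. The linear problem behind both results is classical. It is the problem of recoverable work in viscoelasticity [12] and of available storage in control theory [13], whose link to canonical correlations is known from stochastic realization theory [14]. Our main task is to show that it governs the nonlinear system, even when the protocol is chosen after seeing the microstate and may be arbitrarily fast or long. We set $k_BT=1$.

## II. Canonical correlations and work

Consider $N$ sites on a graph of bounded degree, each with the same finite state space. The energy of a configuration $x$ is $E(x)-\lambda\cdot F(x)$. The control $\lambda$ lies in a fixed closed ball $\Lambda\subset\mathbb R^d$ centered at $0$, and $F=\sum_iF_i$ is the conjugate force. Let $\pi_\lambda$ be the Gibbs distribution and $\pi=\pi_0$. We write $pG$ for the mean of $G$ under $p$, and subtract a constant so that $\pi F=0$.

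Sites change one at a time, with rates $c_\lambda(x,x')$ that obey detailed balance with respect to $\pi_\lambda$. The generator is $L_\lambda$, and $L=L_0$, $P_t=e^{tL}$. One cycle has four steps.

1. *Preparation.* The configuration $X$ is drawn from $\pi$.
2. *Measurement.* The observer forms a memory $M$ through any channel with mutual information $I[X,M]\le I$.
3. *Work extraction.* The observer applies a protocol chosen according to $M$, without measuring again. A protocol is any piecewise continuous $\lambda(t)\in\Lambda$ that vanishes after some finite time.
4. *Return.* The system relaxes to $\pi$.

Let $P^\lambda_{s,t}G(x)$ be the mean of $G$ at time $t$, given $x$ at time $s$. Integrating $\int F\cdot d\lambda$ by parts, the mean work extracted from $x$ is

$$W(x,\lambda)=-\int_0^\infty\lambda(t)\cdot P^\lambda_{0,t}L_{\lambda(t)}F(x)\,dt.\tag{1}$$

Let $W_N(I)$ be the supremum of its average over memories and protocols. The case $I=\infty$ allows complete knowledge of $X$.

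Let $\delta_jG$ be the largest change in $G$ caused by changing site $j$, and $\operatorname{Lip}G=\max_j\delta_jG$. We make three assumptions, with positive constants $c,C,\gamma$ independent of $N$.

- **(A1) Locality.** $F_i$ and the rates at site $i$ are bounded and depend only on $i$ and its neighbors. The rates have two bounded continuous derivatives in $\lambda$.
- **(A2) Uniform mixing.** $\operatorname{Lip}(P^\lambda_{s,t}G)\le Ce^{-\gamma(t-s)}\operatorname{Lip}G$ for every protocol.
- **(A3) Extensive response.** The covariance matrix of $F$ under each $\pi_\lambda$ is at least $cN$. The limit $\mathcal C(t)=\lim N^{-1}\pi(F\,P_tF^{\mathsf T})$ exists for $t\ge0$.

The heat-bath Ising model on periodic lattices, controlled by a magnetic field, satisfies these when the coordination number $z$ and coupling $J$ obey $z\tanh|J|<1$. The usual coupling gives $\gamma=1-z\tanh|J|$. Identical independent molecules with irreducible internal kinetics are another example.

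### A. Extractable work in linear response

Let $Z_t$ be the centered stationary Gaussian process with covariance $\mathcal C(|t-s|)$. Let $H_+$ and $H_-$ be the closed linear spans of its components at $t\ge0$ and $t\le0$, with orthogonal projections $\Pi_\pm$. The *canonical correlations* $\sigma_1\ge\sigma_2\ge\dots$ between past and future are the nonzero singular values of $\Pi_-\Pi_+$.

Knowing $x$, the observer predicts the rescaled force

$$a_x(t)=N^{-1/2}P_tF(x).$$

We regard it as an element of the Hilbert space $\mathcal X$ of functions vanishing at infinity, with $\|a\|^2=\int_0^\infty e^{\gamma t}|\dot a|^2dt$.

Take a weak protocol $\lambda=\mu/\sqrt N$ with $\mu\in C_c^\infty(0,\infty)$, and put $Y_\mu=\int\dot\mu\cdot Z_t\,dt$. In linear response it gains $\int\dot\mu\cdot a\,dt$ and dissipates $\frac12\langle Y_\mu^2\rangle$. We therefore define

$$Q(a)=\sup_\mu\Big[\int\dot\mu\cdot a\,dt-\tfrac12\langle Y_\mu^2\rangle\Big].\tag{2}$$

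The $Y_\mu$ are dense in $H_+$, because they approximate the increments $Z_t-Z_s$, and $Z_s\to0$ weakly as $s\to\infty$. Appendix A shows that $\langle Y_\mu^2\rangle\ge c\int e^{-\gamma t}|\mu|^2dt$. Hence there is a bounded linear map $b:\mathcal X\to H_+$ such that

$$\int\dot\mu\cdot a\,dt=(b(a),Y_\mu),\qquad Q(a)=\tfrac12\|b(a)\|^2.\tag{3}$$

The next proposition, proved in Appendix A, says that nonlinear protocols do no better.

**Proposition 1.** *Assume (A1)–(A3).*

*(i) The prediction $a_X$ converges in law in $\mathcal X$ to a centered Gaussian function with covariance $\mathcal C(t+s)$. It has bounded fourth moments in a norm whose balls are compact in $\mathcal X$.*

*(ii) For large $N$ there are sets $\Omega_N$, with $\pi(\Omega_N^c)\le e^{-\sqrt N}$, that have the following property. For a distribution $p$ on $\Omega_N$, let $\bar a=\sum_xp(x)a_x$ and $V(p)=\sup_\lambda\sum_xp(x)W(x,\lambda)$. Then $0\le V(p)\le C\|\bar a\|^2$, and $V(p)-Q(\bar a)\to0$ uniformly for $\bar a$ in compact sets.*

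### B. Optimal memory

**Theorem 1.** *Assume (A1)–(A3). Then $\sum_n\sigma_n<\infty$ and*

$$\lim_{N\to\infty}W_N(\infty)=\frac12\sum_n\sigma_n.\tag{4}$$

*For fixed $0<I<\infty$,*

$$\lim_{N\to\infty}W_N(I)=\frac12\sum_{\sigma_n>\theta}(\sigma_n-\theta),\quad\text{where }\theta\text{ solves}\quad I=\frac12\sum_{\sigma_n>\theta}\ln\frac{\sigma_n}{\theta}.\tag{5}$$

*Proof.* Let $R$ be the unitary time reflection $Z_t\mapsto Z_{-t}$. For the Gaussian limit $a$, the covariance of $(b(a),Y_\mu)$ and $(b(a),Y_\nu)$ is

$$\iint\dot\mu(t)\cdot\mathcal C(t+s)\dot\nu(s)\,dt\,ds=(Y_\mu,RY_\nu).$$

So $b(a)$ has covariance operator $\Pi_+R\Pi_+$, which is therefore positive and of finite trace. Since $\Pi_-\Pi_+=R\,\Pi_+R\Pi_+$, its nonzero eigenvalues are the $\sigma_n$.

We may condition on $\Omega_N$. Indeed, Eq. (A.2) gives $W(x,\lambda)\le-\ln\pi(x)$, and $\pi[(\ln\pi)^2]\le CN^2$, so the complement contributes at most $o(1)$. Conditioning raises the information to at most $I/\pi(\Omega_N)$. Conversely, an observer can remain idle on $\Omega_N^c$ at an information cost of $o(1)$.

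Put $b_N=b(a_X)$, and let $\hat b_N$ be its conditional mean given $M$. Conditional means of $a_X$ inherit the moment bound in (i). Applying (ii) to each posterior, the best work with memory $M$ is

$$\tfrac12\langle\|\hat b_N\|^2\rangle+o(1)=\tfrac12\sum_n\sigma_n-\tfrac12\langle\|b_N-\hat b_N\|^2\rangle+o(1),$$

uniformly over memories. Taking $M=X$ proves Eq. (4).

For finite $I$, take a subsequential limit $(b,\hat b)$ in law. Lower semicontinuity of mutual information gives $I[b,\hat b]\le I$. The Gaussian rate–distortion theorem [15, Thm. 10.3.3] states that such an estimate of independent Gaussians with variances $\sigma_n$ has mean squared error at least $\sum_n\min(\sigma_n,\theta)$. This proves the upper bound in Eq. (5).

For the lower bound, store each eigencoordinate of $b_N$ that has $\sigma_n>\theta$, adding independent Gaussian noise of variance $\sigma_n\theta/(\sigma_n-\theta)$. Gaussians maximize entropy at given variance, so this costs at most $I+o(1)$. Linear estimation recovers the variance $\sigma_n-\theta+o(1)$ from each coordinate. An arbitrarily small increase of $\theta$ absorbs the $o(1)$ in the cost. ∎

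### C. Discussion

The present force $Z_0$ belongs to both past and future, so $\sigma_1=\dots=\sigma_d=1$. These terms contribute $d/2$. This is the yield of a sudden quench followed by a quasi-static return, for which $Y_\mu$ tends to a linear function of $Z_0$. It is the counterpart of pressure equalization.

The number of nonzero $\sigma_n$ is the rank of the kernel $\mathcal C(t+s)$. It equals $d$ exactly when $\mathcal C(t)=e^{-Bt}\mathcal C(0)$ for a matrix $B$. In every other case, driving at finite speed extracts strictly more.

For $d=1$ the answer is explicit. Write $\mathcal C(t)=\int e^{-st}m(ds)$, and factor the force spectrum as $|\varphi(i\omega)|^2$, with $\varphi$ outer in the right half-plane and positive on the positive axis. The map $Y_\mu\mapsto\varphi(s)\int\dot\mu e^{-st}dt$ identifies $H_+$ with the Hardy space [14], where evaluation at $s$ has squared norm $1/(2s)$. Hence

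$$\lim_{N\to\infty}W_N(\infty)=\int\frac{m(ds)}{4s\,\varphi(s)^2}.\tag{6}$$

## III. Maximizing work extraction by moving the walls

We now take $N$ independent Brownian particles, with unit diffusion constant, at equilibrium in the reflecting box $[0,1]$. The observer records their positions $z_i$ at time $0$. At time $\tau$, walls are inserted at fixed interior points $x_1<\dots<x_{q-1}$. They then follow continuous, piecewise smooth paths $y_k(t)$, chosen from the snapshot, which keep all chamber lengths positive and eventually stop. As in Ref. [4], the walls are frictionless, and insertion and removal are free.

Since diffusion is reversible, the delay is equivalent to a measurement at insertion time with resolution of order $\sqrt\tau$. An observer with an exact snapshot at insertion time can imitate it by adding noise.

Let $p_t$ be the reflecting heat kernel. Without walls, the predicted one-particle density would be $r(x,t)=N^{-1}\sum_ip_t(z_i,x)$. With walls it is the solution of

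$$\rho_t=\rho_{xx}\ \text{ in each chamber},\qquad\rho_x+\dot y_k\rho=0\ \text{ at }y_k^\pm,\qquad\rho(\cdot,\tau)=r(\cdot,\tau),$$

with $\rho_x=0$ at the ends of the box. The pressure on a face equals the contact density. The mean work is therefore $Nw$, where

$$w=\int_\tau^\infty\sum_kF_k\dot y_k\,dt,\qquad F_k=\rho(y_k^-,t)-\rho(y_k^+,t).$$

Let $W(N,\tau)$ be the supremum of $N\langle w\rangle$ over all strategies.

**Theorem 2.** *Fix $q$ and the insertion points. For large $N$, uniformly in $(\ln N)^{14}/N^2\le\tau\le1/8$,*

$$W(N,\tau)=\frac{q-1}{4\sqrt2\,\pi}\ln\frac1\tau+O(1).\tag{7}$$

*At the smallest such $\tau$, this equals $\dfrac{q-1}{2\sqrt2\,\pi}\ln N+O(\ln\ln N)$.*

By comparison, pressure equalization yields at most $q-1$. Its work is $N$ times a relative entropy [4], which is bounded by Pearson's statistic.

For intuition, the force on a wall has correlations proportional to $t^{-1/2}$ at short times. Inserting this power law in Eq. (6) formally gives $\int ds/(4\sqrt2\,\pi s)$. Theorem 1 covers neither hard walls nor the joint limit in $N$ and $\tau$, so we give an independent proof.

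### A. An exact balance for moving walls

Spatial derivatives are taken within the chambers. Define

$$v=-r_x/r,\qquad b=\partial_x\ln(\rho/r),\qquad\Sigma=\int_\tau^\infty\!\!\int\rho b^2dx\,dt,\qquad u=\int_0^x(\rho-r)\,dx'.$$

The field $v$ is the velocity of the freely relaxing gas. Integration by parts, using the no-flux condition, gives

$$\frac d{dt}\int\rho\ln\rho=-\int\frac{\rho_x^2}\rho-\sum_kF_k\dot y_k,\tag{8}$$

$$\frac d{dt}\int\rho\ln\frac\rho r=-\int\rho b^2-\sum_kF_k\,[\dot y_k-v(y_k,t)].\tag{9}$$

The function $u$ is continuous, and vanishes at $t=\tau$ and at $x=0,1$. Mass conservation gives

$$u_t=u_{xx}=\rho b-vu_x,\qquad u(y_k,t)=-\int_\tau^tr_x(x_k,s)\,ds-\int_{x_k}^{y_k}r(x,t)\,dx.\tag{10}$$

Let $\Theta(x,t)$ be a test function that vanishes at $x=0,1$ and decays exponentially in time. Put $G=\Theta_t+\Theta_{xx}$. Then

$$\frac d{dt}\int u_x\Theta_x=\sum_kF_k\Theta_t(y_k,t)-\int u_tG.$$

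Integrate this identity and Eq. (9) over $t\ge\tau$, and drop the final relative entropy. If $\Theta_t=v$ along every wall path, we obtain

$$w\le\iint(\rho b-vu_x)\,G\,dx\,dt-\Sigma.\tag{11}$$

The wall velocities have disappeared. This lets us bound arbitrarily fast motions.

### B. The optimal motion

Fix a smooth cutoff $0\le\chi\le1$, equal to $1$ for $t\le1/2$ and to $0$ for $t\ge1$. For wall $k$ define

$$J_k(t)=-\frac1{\Gamma(1/4)}\int_t^\infty(s-t)^{-3/4}\chi(s)\,r_x(x_k,s)\,ds.$$

Put $h_k=[1-\chi(t/\tau)]J_k$ for the upper bound and $h_k=[1-\chi(t/(2\tau))]J_k$ for the lower bound, with $h_k=0$ at negative times. Appendix B shows that in both cases

$$N\langle\|h_k\|_2^2\rangle=\frac1{4\pi}\ln\frac1\tau+O(1).\tag{12}$$

We drop the index $k$ and Fourier transform in time, so that $\partial_t\to i\omega$. Let $s_\pm=\sqrt{\pm i\omega}$, with positive real part, and let $\xi$ be the displacement from the wall. Define

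$$\hat f=\sqrt2\,(i\omega)^{-1/4}\hat h,\qquad\hat\beta=\tfrac12s_-\hat f,$$

$$\hat\Phi=\frac{\hat f}2\Big(\frac{e^{-|\xi|s_+}}{s_+}-\frac{e^{-|\xi|s_-}}{s_-}\Big),\qquad\hat\Psi=-\frac{\hat f}2\operatorname{sgn}(\xi)\,e^{-|\xi|s_-}.$$

Powers of $i\omega$ act on the past of a function, and powers of $-i\omega$ act on its future. In particular, $J$ is $(-i\omega)^{-1/4}$ applied to $-\chi r_x$. Direct calculation and Plancherel's theorem give the following facts.

The function $\Phi$ is $C^2$ across $\xi=0$, and

$$\hat\Phi(0,\omega)=-(-i\omega)^{-3/4}\hat h,\qquad\iint_{\mathbb R^2}(\Phi_t+\Phi_{\xi\xi})^2=2\sqrt2\,\|h\|_2^2.\tag{13}$$

The function $\Psi$ is odd in $\xi$, solves $\Psi_t+\Psi_{\xi\xi}=0$ for $\xi\ne0$, and satisfies

$$\Psi(0^-,t)-\Psi(0^+,t)=f,\qquad\Psi_\xi(0^\pm,t)=\beta,\qquad\int\beta f\,dt=\frac{\|h\|_2^2}{\sqrt2}.\tag{14}$$

Appendix C uses $\Phi$ in Eq. (11) to show that no strategy gains more than $N\sum_k\langle\|h_k\|_2^2\rangle/\sqrt2+O(1)$. Appendix D uses $\Psi$ to show that the explicit motion

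$$\dot y_k=\chi(t)\,\beta_k(t)\tag{15}$$

gains this amount, up to $O(1)$. Together with Eq. (12), these bounds prove Theorem 2.

## IV. Conclusions

For the mixing lattice systems of Sec. II, equilibrium force noise determines the whole trade-off between stored information and work. An optimal memory keeps noisy copies of the canonical coordinates of the predicted force. In the diffusive Szilárd box, density fluctuations at all resolved distances from a wall contribute, and each factor of two in resolution adds asymptotically the same work. Counting and pressure equalization therefore fall short of the optimum by an unbounded factor. The optimum itself remains microscopic.

Both results concern one measurement per cycle. We have not treated phase transitions, inertial dynamics, or delays shorter than those in Theorem 2.

## Appendix A: Proof of Proposition 1

Write $L_\lambda-L=\lambda\cdot K_\lambda$, where $K_\lambda=\int_0^1(\nabla L)_{u\lambda}\,du$. Define

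$$\Gamma_\lambda(G)=\tfrac12\sum_{x'}c_\lambda(x,x')[G(x')-G(x)]^2.$$

By (A1), $|L_\lambda G|$, $|K_\lambda G|$ and the oscillation of $G$ are at most $CN\operatorname{Lip}G$. Also $\Gamma_\lambda(G)\le CN(\operatorname{Lip}G)^2$. Vectors are treated componentwise.

**1. Extensive observables.** Call $G$ *extensive* if $G=\sum_iG_i$ with $|G_i|\le C$ and $\delta_jG_i\le C_\kappa e^{-\kappa\,\mathrm{dist}(i,j)}$ for every $\kappa$. Then $\operatorname{Lip}G\le C$. This class is preserved by $L_\lambda$, $K_\lambda$ and $\Gamma_\lambda$. To see this, bound a second difference of $G_i$ at sites $j,l$ by $2(\delta_jG_i\,\delta_lG_i)^{1/2}$, and use that balls grow at most exponentially.

The propagation estimate of Ref. [16, Thm. I.3.9], composed over short time intervals, gives

$$\delta_j(P^\lambda_{s,t}G)\le\sum_l\big(e^{C(t-s)\mathsf A}\big)_{jl}\,\delta_lG,$$

where $\mathsf A$ is the adjacency matrix. So time evolution also preserves the class, with each $C_\kappa$ growing at most exponentially.

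**2. Equilibrium fluctuations.** In the stationary process, $P_{-t}G(X_t)-\pi G$ is a martingale on $t\le0$. It starts from $0$ at $-\infty$ and ends at $G(X_0)-\pi G$. If $\operatorname{Lip}G\le C$, its jumps are bounded. By (A2), its predictable quadratic variation is

$$2\int_0^\infty\Gamma_0(P_sG)(X_{-s})\,ds\le CN.$$

The martingale Bernstein inequality [17] gives

$$\pi(|G-\pi G|>y)\le2e^{-cy^2/(N+y)}.\tag{A.1}$$

If $G$ is extensive, so is $\Gamma_0(P_sG)$. The quadratic variation divided by $N$ then concentrates at its mean. By the martingale central limit theorem [17], $N^{-1/2}(G-\pi G)$ is asymptotically Gaussian whenever its variance converges. This identifies the finite-dimensional limits of $a_X$, whose covariance tends to $\mathcal C(t+s)$ by reversibility.

By (A2) and Eq. (A.1), the integral $\int e^{3\gamma t/2}(|\dot a_X|^2+|\ddot a_X|^2)\,dt$ has bounded second moment. It defines a norm that embeds compactly in $\mathcal X$. This proves (i).

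**3. Dissipation controls the protocol.** Let $p_t$ be the driven distribution and $j_{xx'}=p_t(x)c_{\lambda(t)}(x,x')$. Differentiating the relative entropy of $p_t$ with respect to $\pi$ gives

$$p_0W=\sum_xp_0(x)\ln\frac{p_0(x)}{\pi(x)}-\int_0^\infty\dot S\,dt,\qquad\dot S=\frac12\sum_{x,x'}(j_{xx'}-j_{x'x})\ln\frac{j_{xx'}}{j_{x'x}}\ge0.\tag{A.2}$$

From now on take $p_0=\pi$, and write $\Sigma(\lambda)=-\pi W=\int\dot S\,dt$ and $\mu=\sqrt N\lambda$. The inequality $(j-j')\ln(j/j')\ge2(j-j')^2/(j+j')$ and Cauchy–Schwarz give, as in Ref. [18],

$$[p_t(L_{\lambda(t)}G)]^2\le\dot S\;p_t\Gamma_{\lambda(t)}(G).\tag{A.3}$$

Taking $G=F$ and integrating gives $|p_tF|\le C(Nt\Sigma)^{1/2}$. Next freeze $\lambda=\lambda(t)$ and take $G=\int_0^\infty e^{sL_\lambda}(F-\pi_\lambda F)\,ds$, which has bounded Lipschitz constant by (A2). This gives $|p_tF-\pi_\lambda F|\le C(N\dot S)^{1/2}$. Since (A3) implies $|\pi_\lambda F|\ge cN|\lambda|$, every protocol obeys

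$$|\mu(t)|^2\le C[\dot S(t)+t\Sigma],\qquad\int_0^t|\mu|^2\le C(1+t^2)\,\Sigma.\tag{A.4}$$

**4. The gain is uniformly linear.** Fix $\eta>0$. We claim that for all $x$ outside a set of exponentially small probability, *every* protocol satisfies

$$\Big|W(x,\lambda)+\Sigma(\lambda)+\int\mu\cdot\dot a_x\,dt\Big|\le C\eta\,\Sigma(\lambda).\tag{A.5}$$

By Eq. (1) and Duhamel's formula, the left side equals $|\int\lambda(t)\cdot[U_t(x)-\pi U_t]\,dt|$, where

$$U_t=P^\lambda_{0,t}(L_{\lambda(t)}-L)F+\int_0^tP^\lambda_{0,s}(L_{\lambda(s)}-L)P_{t-s}LF\,ds.$$

Consider all functions $G=P^\lambda_{0,s}K_\nu H$ with $\nu\in\Lambda$, where either $H=P_uLF$, or $H=F$ and $u=0$. By (A2) and step 1, their oscillation is at most

$$CN\min(e^{-\gamma u},e^{Cu-\gamma s})\le CNe^{-2c(s+u)}.\tag{A.6}$$

For $s+u\le T$ and any $\eta'>0$, these functions lie within $\eta'N$, in supremum norm, of a subfamily whose size does not depend on $N$. Indeed, they are $C_TN$-Lipschitz in $s,u,\nu$ and, by Duhamel's formula, in the $L^1$ norm of the protocol. First approximate the protocol by a step function with values on a grid of mesh $h$. Then sort its values within each time interval of length $h$. To estimate the cost of sorting, use

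$$[e^{\alpha A},e^{\beta B}]=\int_0^\alpha\!\!\int_0^\beta e^{(\alpha-s)A}e^{(\beta-t)B}[A,B]\,e^{tB}e^{sA}\,dt\,ds.$$

Updates at distinct nonadjacent sites commute, so $|[L_\nu,L_{\nu'}]G|\le CN\operatorname{Lip}G$. Exchanging steps of durations $\alpha$ and $\beta$ thus costs at most $C_TN\alpha\beta$. Sorting costs $C_TNh^2$ per interval, and $C_TNh$ in total. A sorted protocol is specified by a bounded number of durations. Rounding these gives the finite subfamily.

Apply Eq. (A.1) to this subfamily, and Eq. (A.6) when $s+u>T$. Choose $T$ large and then $\eta'$ small. Outside an exponentially unlikely set, all the functions $G$ then satisfy $|G(x)-\pi G|\le\eta Ne^{-c(s+u)}$. The left side of Eq. (A.5) is therefore at most

$$C\eta\int_0^\infty e^{-ct}|\mu(t)|\Big(|\mu(t)|+\int_0^t|\mu|\Big)dt,$$

and Eq. (A.4) proves the claim. Letting $\eta\to0$ slowly with $N$ defines $\Omega_N$.

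**5. The limiting dissipation.** Applying (A2) to eigenfunctions shows that $-L$ has spectral gap at least $\gamma$. The spectral measures of $F/\sqrt N$ have bounded moments of every order, because $L^nF$ is extensive. The convergence in (A3) therefore holds locally uniformly with all derivatives. Moreover, $\mathcal C_{jk}(t)=(f_j,e^{t\mathcal L}f_k)$ for a self-adjoint $\mathcal L\le-\gamma$ and vectors $f_j$ in the domain of all its powers.

For $\mu\in L^2_{\rm loc}$ define

$$g^\mu_t=-\mu(t)\cdot f-\int_0^t\mathcal Le^{(t-s)\mathcal L}\mu(s)\cdot f\,ds,\qquad D(\mu)=\int_0^\infty(g_t^\mu,-\mathcal Lg_t^\mu)\,dt.$$

Where $\mu$ is smooth, $\dot g=\mathcal Lg-\dot\mu\cdot f$. For $\mu\in C_c^\infty(0,\infty)$, pairing this equation with $g$ and with $g+\mu\cdot f$ gives

$$D(\mu)=\tfrac12\langle Y_\mu^2\rangle=\int(g_t^\mu,\mathcal L\,\mu(t)\cdot f)\,dt.\tag{A.7}$$

Define $G_t^\mu$ like $g_t^\mu$, with $F,L$ in place of $f,\mathcal L$. Suppose that $\mu$ is bounded in $L^2(0,T)$, that $t\le T$, and that $G$ is extensive. Then

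$$p_tG-\pi G=\int_0^t\lambda(s)\cdot p_s(K_{\lambda(s)}P_{t-s}G)\,ds=O(\sqrt N).$$

Use this estimate again inside the integral. Replacing $p_s$ by $\pi$ and $K_\lambda$ by $K_0$ then costs $O(1)$. Differentiating $\pi_\lambda L_\lambda H=0$ gives $\pi(K_0H)=-\pi(F\,LH)$. Hence, with errors $O(N^{-1/2}(1+|\mu(t)|^2))$,

$$\frac{p_t(L_{\lambda(t)}G)}{\sqrt N}\simeq\frac{\pi(G_t^\mu\,LG)}N,\qquad\frac{p_t\Gamma_{\lambda(t)}(G)}N\simeq-\frac{\pi(G\,LG)}N.\tag{A.8}$$

For fixed $\mu\in C_c^\infty(0,\infty)$, take $G=F$ and use Eqs. (1) and (A.7). This gives $\Sigma(\mu/\sqrt N)\to D(\mu)$. With Eq. (A.4), it also proves the lower bound on $\langle Y_\mu^2\rangle$ used in Sec. II A.

Now let $\mu_N\to\mu$ weakly in $L^2_{\rm loc}$. Equation (A.3) implies $\dot S\ge-2p_t(L_\lambda G)-p_t\Gamma_\lambda(G)$. Take $G=G_t^\nu/\sqrt N$ with a fixed continuous $\nu$. By Eq. (A.8),

$$\liminf\Sigma\ge\int_0^T\big[2(g_t^\mu,-\mathcal Lg_t^\nu)-(g_t^\nu,-\mathcal Lg_t^\nu)\big]dt.$$

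Letting $\nu\to\mu$ in $L^2(0,T)$ and then $T\to\infty$ gives $\liminf\Sigma\ge D(\mu)$.

**6. Conclusion.** By Eqs. (A.4) and (A.5), any $p$ on $\Omega_N$ satisfies $pW\le C\|\bar a\|\Sigma^{1/2}-\Sigma/2$. Hence $0\le V(p)\le C\|\bar a\|^2$.

Suppose $\bar a_N\to a$. Fixed smooth protocols give $\liminf V\ge Q(a)$. Nearly optimal protocols have bounded $\Sigma$, so by Eq. (A.4) they have a weak subsequential limit $\mu$. Step 5 gives

$$\limsup V\le-\int\mu\cdot\dot a\,dt-D(\mu),$$

where $D(\mu)<\infty$ and $\int_0^t|\mu|^2\le C(1+t^2)$.

It remains to approximate $\mu$ by the protocols allowed in Eq. (2). Choose $T_n\in[n,2n]$ with $\|g^\mu_{T_n}\|^2\le C/n$ and $|\mu(T_n)|^2\le Cn$. After $T_n$, replace $\mu$ by a linear ramp to zero of duration $n^2$. The equation for $\dot g$ bounds the dissipation after $T_n$ by $\|g^\mu_{T_n}\|^2+C\int|\dot\mu|^2\le C/n$. The gain converges because of the exponential weight in $\mathcal X$. Finally, gain and dissipation are $L^2$-continuous on protocols with a fixed bounded support, so we may smooth the protocol.

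Thus $V\to Q(a)$. Since $Q$ is continuous, the convergence is uniform on compact sets. ∎

## Appendix B: Estimates on the snapshot

Let $\epsilon=C_0(\ln N/N)^{1/2}$ and $\delta=\epsilon\tau^{-1/4}\le C(\ln N)^{-3}$. For $C_0$ large, there is an event $\mathcal G$ of probability at least $1-N^{-2}$ on which

$$|\partial_x^n(r-1)|\le C_n\epsilon\,t^{-1/4-n/2}e^{-t}\qquad(t\ge\tau/2,\ n\ge0).\tag{B.1}$$

Indeed, for $t\le1$ the variable $p_t(z_i,x)$ has mean $1$, and its size and variance are at most $Ct^{-1/2}$. Apply Bernstein's inequality at dyadic times in $[\tau/8,1]$ on a spatial grid of mesh $N^{-4}$. Interpolate using $|r_x|\le C/t$. The smoothing and decay of the heat equation then give Eq. (B.1). In particular, $r=1+O(\delta)$ on $\mathcal G$.

Next expand

$$r-1=\sum_{n\ge1}c_n\sqrt2\cos(\pi nx)\,e^{-\pi^2n^2t},\qquad\langle c_nc_m\rangle=\delta_{nm}/N.$$

Removing $\chi$ from the definition of $J_k$ changes it, and each of its derivatives, by $O(N^{-1/2})$ in root mean square. So for $t\le1$,

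$$N\langle J_k(t)^2\rangle=\sum_n2\pi n\sin^2(\pi nx_k)\,e^{-2\pi^2n^2t}+O(t^{-1/2})=\frac1{4\pi t}+O(t^{-1/2}).$$

The oscillating part of the sum is bounded by summation by parts. Integrating in $t$ proves Eq. (12). Similarly, $N\langle|J_k^{(i)}|^2\rangle\le Ct^{-1-2i}$, and on $\mathcal G$ we have $|J_k^{(i)}|\le C\epsilon t^{-1/2-i}$ for $t\ge\tau/2$.

The complement of $\mathcal G$ is negligible. By Eq. (8), we always have $w\le\int r\ln r\,|_{t=\tau}\le C\ln N$. Also $|c_n|\le\sqrt2$ gives $\|h_k\|_2^2\le C\tau^{-1/2}\le CN$. Both contribute at most $O(1)$ to the total average work.

Split $h_k$ by a smooth partition of unity into pieces $h_{kj}$ supported where $t\asymp\ell_j^2$, with $\ell_j=2^{-j}$ and $j\ge0$. Define

$$A_j=\max_{k,\ i\le10}\ell_j^{1+2i}\|h_{kj}^{(i)}\|_\infty,\qquad\Xi=\sum_jA_j\ell_j^{1/2}+\int_0^1\Big(\|r-1\|_2+\sum_k|r_x(x_k,t)|\Big)dt.$$

The estimates above and the one-dimensional Sobolev inequality give $\langle A_j^2\rangle\le C/N$. Minkowski's inequality then gives $\langle\Xi^2\rangle\le C/N$. On $\mathcal G$, $A_j\le C\epsilon$.

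On each side of $\xi=0$, the functions $\Phi$, $\Psi$ and the derivatives we need are sums of terms $K$ with

$$\hat K=m(\omega)\,e^{-|\xi|s_\pm}\hat h,$$

where $m$ is positively homogeneous of degree $\alpha\in[-3/4,2]$. The degree is $-3/4$ for $\Phi$ and $-1/4$ for $\Psi$. Each $\partial_\xi$ adds $1/2$, and each $\partial_t$ adds $1$. With $\varrho=|\xi|+|t|^{1/2}$, we claim that

$$|K|\le C\sum_jA_j\ell_j(\ell_j+\varrho)^{-2-2\alpha}.\tag{B.2}$$

By scaling, it suffices to treat one piece with $\ell_j=1$. Its contribution is bounded because its Fourier transform decays. For large $\varrho$, use that the convolution kernel is $O(\varrho^{-2-2\alpha})$. This follows from homogeneity and boundedness on $\varrho=1$. There the Fourier integral converges absolutely if $|\xi|\ge1/2$. Otherwise one rotates each half-line of integration by $\pi/4$ in the direction where $e^{i\omega t}$ decays.

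Summing Eq. (B.2) gives

$$|K|\le C\Xi\,\varrho^{-3/2-2\alpha},\qquad\int|\beta|\,dt\le C\Xi.\tag{B.3}$$

On $\mathcal G$ it also gives

$$|K|\le C\epsilon\,\varrho^{-1-2\alpha}\ \text{ if }\alpha>-\tfrac12,\qquad|K|\le C\epsilon\ \text{ if }\varrho\ge c.\tag{B.4}$$

Below, $\zeta(\xi)$ is a fixed smooth even cutoff with $0\le\zeta\le1$, equal to $1$ near $0$. Its support radius is less than a quarter of the shortest initial chamber.

## Appendix C: Upper bound in Theorem 2

Work on $\mathcal G$. Only wall motions with $w\ge0$ matter. For these, Eq. (8) gives $\iint\rho_x^2/\rho\le C\delta^2$. Since $b=\rho_x/\rho+v$, Eq. (B.1) gives $\Sigma\le C\delta^2$.

**1. Confinement of the walls.** Equation (10) and $r_t=-(rv)_x$ imply

$$\frac d{dt}\int ru^2=2\int ru\rho b.$$

Also $\int\rho u^2=\int ru^2$, because $\int u^2u_x=0$. Cauchy–Schwarz and $r\le2$ therefore give $\int ru^2\le4t\Sigma$. Since $u_x\ge-r$ and $u$ vanishes at both ends, $\|u\|_\infty^3\le3\int ru^2$. The second identity in Eq. (10) now yields

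$$\|u(\cdot,t)\|_\infty+|y_k(t)-x_k|\le C\Delta(t),\qquad\Delta(t)=(t\Sigma)^{1/3}+\epsilon t^{1/4}.\tag{C.1}$$

In particular, the walls move by $o(1)$ up to time $2$. All nonlinear errors will be bounded by

$$\mathcal E=\epsilon^2\int_\tau^\infty t^{-3/2}\Delta\,dt\le C\epsilon^2\big(\Sigma^{1/3}\tau^{-1/6}+\delta\big)\le C\delta^{2/3}(\epsilon^2+\Sigma).\tag{C.2}$$

**2. The test function.** Take $\Theta=\Theta_0+\Theta_1+\Theta_2$, where

$$\Theta_0=-\int_t^\infty[1-\chi(s)]\,v(x,s)\,ds,\qquad\Theta_1=\chi(t/2)\sum_k(\zeta\Phi_k)(x-x_k,t),$$

$$\Theta_2=-\sum_k\int_t^\infty e_k(s)\,\zeta\Big(\frac{x-y_k(s)}{\sqrt s}\Big)ds,\qquad e_k(t)=(\chi v-\partial_t\Theta_1)(y_k(t),t).$$

The $e_k$ vanish for $t\ge2$. Each bump in $\Theta_2$ avoids the other walls and the ends of the box. Hence $\Theta$ vanishes at the ends and $\Theta_t=v$ along every wall, so Eq. (11) applies.

By Eq. (13), $\Phi_k(0,t)=0$ for $t\ge1$, and $\partial_t\Theta_1(x_k,t)=-\chi r_x(x_k,t)$ for $t\ge\tau$. By Eqs. (B.1) and (B.4), both $v$ and $\partial_t\Theta_1$ are $O(\epsilon t^{-3/4})$, with $x$-derivatives $O(\epsilon t^{-5/4})$. Also $|v+r_x|\le C\epsilon^2/t$. Therefore

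$$|e_k(t)|\le C\epsilon t^{-3/4}\min\big(1,\Delta(t)/\sqrt t\big).$$

Put $G_i=(\partial_t+\partial_x^2)\Theta_i$. The last of these is

$$G_2=\sum_k\Big[e_k(t)\,\zeta\Big(\frac{x-y_k(t)}{\sqrt t}\Big)-\int_t^\infty e_k(s)\,\zeta''\Big(\frac{x-y_k(s)}{\sqrt s}\Big)\frac{ds}s\Big].$$

Use $\min(1,z)\le\sqrt z$, and $\Delta(s)\le(s/t)^{1/3}\Delta(t)$ for $s\ge t$. This gives $\|G_2(\cdot,t)\|_2\le C\epsilon t^{-3/4}\Delta(t)^{1/2}$, and so $\iint G_2^2\le C\mathcal E$.

The same formula, together with Eqs. (B.1) and (B.4), gives for $G=G_0+G_1+G_2$

$$\|G\|_\infty+\|G_x\|_1+t^{-1/2}\|G\|_1\le C\epsilon t^{-3/4}.$$

Hence $G^2$ and $vG$ have total variation at most $C\epsilon^2t^{-3/2}$ in $x$. Integrating by parts and using Eq. (C.1),

$$\Big|\iint u_xG^2\Big|+\Big|\iint u_xvG\Big|\le C\mathcal E.$$

**3. The bound.** Let $B^2=\iint(G_0+G_1)^2$. Apply Cauchy–Schwarz with weight $\rho=r+u_x$ in Eq. (11), and then use Eq. (C.2):

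$$\begin{aligned}w&\le\Sigma^{1/2}\big[(1+C\delta)B+C\mathcal E^{1/2}\big]-\Sigma+C\mathcal E\\&\le(1+C\delta)B\,\Sigma^{1/2}-(1-C\delta^{1/3})\Sigma+C\delta^{1/3}\epsilon^2\\&\le(1+C\delta^{1/3})\,B^2/4+C\delta^{1/3}\epsilon^2.\end{aligned}$$

The function $G_0+G_1$ is the sum of the terms $\chi(t/2)\,\zeta\,(\partial_t+\partial_\xi^2)\Phi_k$ and a remainder bounded by $C\Xi e^{-t}$. The main terms have disjoint supports. By Eq. (B.3), their space-time $L^1$ norms are at most $C\Xi$. Equation (13) thus gives

$$B^2\le2\sqrt2\sum_k\|h_k\|_2^2+C\Xi^2.$$

This bound does not depend on the wall motion. Multiply by $N$, average, and use Eq. (12) and $\delta^{1/3}\ln N\le C$. This proves the upper bound in Eq. (7). ∎

## Appendix D: Lower bound in Theorem 2

Use the motion (15) on $\mathcal G$, and leave the walls at rest otherwise. By Eq. (B.4), $|\dot y_k|\le C\epsilon t^{-3/4}$, so the walls stay apart. The maximum principle for Eq. (10), together with Eq. (B.3), gives

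$$\|u(\cdot,t)\|_\infty\le C\min(\Xi,\epsilon t^{1/4})\qquad(\tau\le t\le1).\tag{D.1}$$

Let $\psi_k=\chi(t)\zeta(\xi)\Psi_k$, and let $R_k=(\partial_t+\partial_\xi^2)\psi_k$ for $\xi\ne0$. Both are odd in $\xi$. Only derivatives of the cutoffs contribute to $R_k$, so its supremum and total variation in $\xi$ are at most $C\Xi$.

On both faces of wall $k$ we have $\partial_\xi\psi_k=\dot y_k$. Differentiate $\int\rho\,\psi_k(x-y_k(t),t)\,dx$, and integrate from $\tau$ to $1$. This gives exactly

$$w=\sum_k\Big[\int r(x,\tau)\psi_k(x-x_k,\tau)\,dx+\iint\rho R_k-\iint\dot y_k\,\rho\,\partial_\xi\psi_k\Big],$$

where $\xi=x-y_k(t)$ in the last two terms. We estimate the three terms in turn.

**First term.** By oddness we may replace $r$ by $r-1$. Equation (14) gives

$$\frac d{dt}\int(r-1)\,\psi_k(x-x_k,t)\,dx=\chi f_k\,r_x(x_k,t)+\int(r-1)\,R_k(x-x_k,t)\,dx.$$

Both $h_k$ and $f_k$ vanish before $\tau$. Moving the fractional integral from $h_k$ onto $-\chi r_x$, the first term equals $\sqrt2\int h_kJ_k\,dt+O(\Xi^2)$. This is at least $\sqrt2\|h_k\|_2^2-C\Xi^2$.

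**Second term.** By oddness we may replace $\rho$ by $r-1+u_x$. Integration by parts and Eq. (D.1) bound this term by $C\Xi^2$.

**Third term.** With $\rho$ replaced by $1$, Eqs. (14) and (B.3) give

$$-\int\chi^2\beta_kf_k\,dt=-\frac{\|h_k\|_2^2}{\sqrt2}+O(\Xi^2).$$

By Eq. (B.4), $\partial_\xi\psi_k$ has $L^1$ norm at most $C\epsilon t^{-1/4}$ and total variation at most $C\epsilon t^{-3/4}$. By Eqs. (B.1) and (D.1), the replacement therefore costs at most $C\int_\tau^1\epsilon^3t^{-5/4}dt\le C\epsilon^2\delta$.

Altogether, on $\mathcal G$,

$$w\ge\frac1{\sqrt2}\sum_k\|h_k\|_2^2-C\Xi^2-C\epsilon^2\delta.$$

Multiplying by $N$, averaging, and using Eq. (12) proves the lower bound in Eq. (7). ∎
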